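# Rigidity of causality measures and its implications for frequency-domain Granger causality

Claude

*Autonomous unpublished manuscript*

## Abstract

Frequency-domain Granger causality is used to decide at which frequencies one time series drives another. Geweke's conditional spectral measure is nonnegative but violates the chain rule. Ning's minimum-entropy formulation of the standard conditional measure obeys the chain rule but takes negative values. This work shows that the conflict cannot be removed without losing frequency resolution.

Fix a target, and consider stationary Gaussian models with rational, positive definite spectra. Every nonnegative decomposition of Granger causality that obeys the chain rule depends on the source only through the one-step prediction error covariance. For a scalar target, any measure that never rates an indirect source above its mediator is a nondecreasing function of the time-domain Granger causality, apart from countably many levels. A sharp inequality shows that a chain-rule decomposition with any frequency resolution must have, for some weak connections, a negative part at least of the order of the square root of the conditional causality. An explicit measure attains this order for scalar targets.

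The rigidity extends to transfer entropy between nonlinear, non-Gaussian stationary processes. Consider two sources with finite transfer entropy that satisfy a filter-stability condition. All nonnegative chain-rule decompositions agree on them if and only if their one-step forecasts have the same joint law with the past of the target.

## 1 Introduction

Directed interactions between brain regions are often attributed to particular rhythms. The usual tools for such an analysis are the Granger causality measure (GCM), the conditional GCM (cGCM), and their frequency-domain formulations, fGCM and fcGCM [1–3]. For Gaussian processes the time-domain measures equal twice the transfer entropy (TE) [4, 5]. They are nonnegative, and they obey a chain rule: the joint influence of two sources is the influence of one plus the conditional influence of the other.

There is no comparable agreement on the frequency-domain measures. Geweke [2, 3] asked for nonnegative functions whose means are the time-domain values. Alternative conditional measures were proposed in [6, 7], and the interpretation of such spectra was debated in [9, 10]. Chicharro [8] argued that TE has no spectral representation in terms of the measured processes.

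The minimum-entropy (ME) method of Ning and Rathi [11] and Ning [12] addressed this objection by comparing the power spectral density (PSD) functions of two residual processes. Its formulation of the standard cGCM obeys the chain rule at each frequency. It also takes negative values, and their meaning was left open in [12]. More recently, Faes et al. [13] divided Geweke's fGCM into unique, redundant and synergistic parts. These parts can all be nonnegative only if adding a source never lowers the spectrum.

This work asks whether any frequency-domain formulation can have all the properties of the time-domain measures. It is shown that the only such formulations ignore the frequency content of the interaction. The main results are as follows.

- **Theorem 1.** For Gaussian models with rational, positive definite spectra and a scalar target, one data-processing inequality forces a measure to be monotone in GCM. No continuity, additivity or functional form is assumed.
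- **Theorem 2.** A quantitative version with an optimal constant holds for targets of any dimension. It gives the impossibility result and a square-root lower bound on negative values.
- **Theorem 3.** For general stationary sources with finite TE and a filter-stability property, the law of the one-step forecast and the past of the target is exactly what nonnegative chain-rule decompositions can detect.

The closest earlier characterization is due to Jiao et al. [14]. For finite alphabets with at least three letters, they singled out directed information among the measures defined by a reduction of prediction risk. Such measures depend only on one-step forecasts by construction, whereas here that dependence is the conclusion. Gutknecht [15] proved that positivity and a source chain rule are incompatible for partial information decompositions of three or more sources. That obstruction is static and concerns the redundancy lattice. The present one comes from the dynamics and already occurs with two scalar sources.

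Three general ideas are borrowed. Sources are compared by sufficiency, following Blackwell [16]. A measure is recovered from an accessibility relation, as in Lieb and Yngvason [17]. A large change is produced by many small rotations with negligible total loss, as with a sequence of polarizers or quantum measurements [18].

Section 2 states the requirements on causality measures. Section 3 treats Gaussian processes, and Section 4 treats TE. Examples are given in Section 5, followed by the discussion and conclusions in Sections 6 and 7. Two approximation arguments are placed in the Appendix.

## 2 On GCM, cGCM and the frequency-domain requirements

### 2.1 Notations and background

A zero-mean stationary Gaussian process is called *regular* if its PSD is rational and is finite and positive definite at every frequency. Such a process is related to its innovations by a rational filter that is stable and stably invertible [19]. The lag operator is denoted by $L$. Cross-spectra and norms are written as

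$$S_{uv}(\theta)=\sum_k \mathcal E(u_{t+k}v_t^T)e^{ik\theta},\qquad \|g\|_1=\frac1{2\pi}\int_{-\pi}^{\pi}|g(\theta)|\,d\theta ,$$

with $S_u=S_{uu}$. For Hermitian matrices, $P<Q$ means that $Q-P$ is positive definite.

The law of a regular *target* $x_t\in\mathbb R^n$ is fixed in Sections 2 and 3. A *source* is a finite-dimensional process $y$ such that $(x;y)$ is regular, and it is identified with the law of $(x;y)$. A *joint model* of two sources $y,z$ is a regular process $(x;y;z)$ with these two marginal laws.

Let $\Sigma$, $\Omega_y$ and $\Omega_{yz}$ be the error covariances for predicting $x_t$ from the strict past of $x$, of $(x;y)$ and of $(x;y;z)$, respectively. Then

$$\mathcal F_{y\to x}=\ln\frac{\det\Sigma}{\det\Omega_y},\qquad \mathcal F_{y\to x|z}=\ln\frac{\det\Omega_z}{\det\Omega_{yz}}. \tag{1}$$

### 2.2 Frequency-domain formulations

A *frequency-domain family* assigns an integrable function $\mathrm f_{y\to x}(\theta)$ to each source and an integrable function $\mathrm f_{y\to x|z}(\theta)$ to each joint model. Three requirements are considered.

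- **(M) Mean value.** The means of these functions are $\mathcal F_{y\to x}$ and $\mathcal F_{y\to x|z}$.
- **(N) Nonnegativity.** $\mathrm f_{y\to x|z}\ge0$.
- **(C) Chain rule.** $\mathrm f_{yz\to x}=\mathrm f_{z\to x}+\mathrm f_{y\to x|z}=\mathrm f_{y\to x}+\mathrm f_{z\to x|y}$.

Geweke's family satisfies (N), and it satisfies (M) under a minimum-phase condition. The ME formulation of the standard cGCM in [12] is

$$\mathrm f^{\rm Ent}_{y\to x}=\ln\frac{\det S_x}{\det S_{x\|y}},\qquad \mathrm f^{\text{Std-Ent}}_{y\to x|z}=\ln\frac{\det S_{x\|z}}{\det S_{x\|yz}}. \tag{2}$$

Here $x\|y$ is obtained by applying $G_{xx}(L)^{-1}$ to the prediction error of $x$. The filter $G_{xx}$ is the target block of the vector autoregressive (VAR) representation of $(x;y)$, and it is assumed to be stably invertible. This family satisfies (M) and (C). Indeed, (C) holds for any log-ratio formula in which each residual is determined by the set of sources removed.

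### 2.3 On screening and data processing

Write $y\preceq z$, and say that $z$ *screens off* $y$, if $\mathcal F_{y\to x|z}=0$ in some joint model. This is the situation in a network $y\to z\to x$ with no direct connection from $y$ to $x$. In that model,

$$\Omega_z=\Omega_{yz}\le\Omega_y,\qquad \mathcal F_{z\to x|y}=\mathcal F_{z\to x}-\mathcal F_{y\to x}. \tag{3}$$

The last quantity is called the *gain* of the step. A *chain* from $y$ to $z$ is a finite sequence $y\preceq y^1\preceq\dots\preceq z$, where each step has its own joint model.

A real function $\phi$ of the source satisfies the *data-processing inequality* if

$$y\preceq z\quad\Longrightarrow\quad\phi(y)\le\phi(z). \tag{DP}$$

For $\phi$ with values in a normed space, let $K(\phi)\in[0,\infty]$ be the infimum of the numbers $K$ with the following property. There is a $t_0>0$ such that

$$\|\phi(y)-\phi(z)\|\le K\Big(\sqrt{\mathcal F_{y\to x|z}}+\sqrt{\mathcal F_{z\to x|y}}\Big) \tag{4}$$

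in every joint model where both cGCMs are less than $t_0$.

## 3 Rigidity of causality measures for Gaussian processes

### 3.1 Canonical sources

Replacing $x$ by its normalized innovation process preserves regularity and the past of $x$. It changes $\Omega_y$ into $\Sigma^{-1/2}\Omega_y\Sigma^{-1/2}$. It is therefore assumed in the proofs that $x$ is standard white noise.

Let $\mathcal A$ be the set of real rational $n\times n$ functions $A$ such that

- $A$ is analytic on the closed unit disk,
- $A(0)$ is symmetric and positive definite, and
- $AA^*\le I$ on the unit circle.

Let $\mathcal A^\circ$ be the subset on which $AA^*<I$ on the whole circle.

For a source $y$, let $\epsilon^y_t$ be the prediction error of $x_t$ multiplied by $\Omega_y^{-1/2}$. This is a standard white noise, and $\epsilon_t^y$ is orthogonal to the past of $x$. Hence

$$A_y:=S_{x\epsilon^y}\in\mathcal A,\qquad A_y(0)=\Omega_y^{1/2}.$$

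Conversely, given $A\in\mathcal A^\circ$, take a standard white noise $\epsilon$, jointly stationary and Gaussian with $x$, such that $S_{x\epsilon}=A$. The process $(x;\epsilon)$ is regular. Define the *canonical source* $y^A$ by

$$x_t=y^A_{t-1}+A(0)\epsilon_t. \tag{5}$$

The variable $\epsilon_t$ is orthogonal to $x_s$ and $\epsilon_s$ for $s<t$. Also $\mathcal E(y^A_{t-1}\epsilon_t^T)=A(0)-A(0)=0$. Thus $A(0)\epsilon_t$ is the prediction error, and $\Omega_{y^A}=A(0)^2$.

**Proposition 1.** *Let $A\in\mathcal A^\circ$. Let $B$ be a real rational $n\times n$ function, analytic on the closed disk, with $B(0)=0$ and $AA^*+BB^*<I$ on the circle. For $0<\alpha<\pi/2$, put $A'=A\cos\alpha+B\sin\alpha$. Then $A'\in\mathcal A^\circ$ and $y^A\preceq y^{A'}$, with gain $-2n\ln\cos\alpha$.*

*Proof.* Represent the target as

$$x=A(L)\epsilon+B(L)\nu+w,$$

where $\epsilon,\nu,w$ are independent, $\epsilon$ and $\nu$ are standard white noises, and $S_w=I-AA^*-BB^*$. Then $\epsilon'=\epsilon\cos\alpha+\nu\sin\alpha$ is standard white noise with $S_{x\epsilon'}=A'$. The process $(x;\epsilon;\epsilon')$ is regular. Hence $A'\in\mathcal A^\circ$, and applying (5) to $\epsilon$ and $\epsilon'$ gives a joint model of $y^A$ and $y^{A'}$.

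The variable $\epsilon'_t$ is orthogonal to the past of $(x;y^{A'})$ and to $y^A_s$ for $s\le t-2$. Since $B(0)=0$,

$$\mathcal E(y^A_{t-1}\epsilon_t'^T)=A'(0)-A(0)\cos\alpha=0 .$$

So the past of $y^A$ does not improve the prediction based on $(x;y^{A'})$. The gain follows from (3). ∎

One step changes $A$ by an amount of order $\alpha$, while its gain is of order $\alpha^2$. Many small steps can therefore replace $A$ completely with almost no change in GCM.

**Proposition 2.** *Let $A,A'\in\mathcal A$ with $A(0)=A'(0)$, and let $0<r<1$. For all large $N$, with $c=\cos(\pi/N)$, there is a chain of $N$ steps from $y^{rA}$ to $y^{rc^NA'}$. Each step has gain $-2n\ln c$.*

*Proof.* For $0\le s\le\pi$, set $C_s=\cos^2(s/2)A+\sin^2(s/2)A'$. Its derivative in $s$ is $\dot C_s=\sin(s/2)\cos(s/2)(A'-A)$. Expanding the products gives

$$C_sC_s^*+\dot C_s\dot C_s^*=\cos^2(s/2)AA^*+\sin^2(s/2)A'A'^*\le I. \tag{6}$$

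Let $\alpha=\pi/N$ and define

$$A_j=rc^jC_{j\alpha},\qquad B_j=rc^{j+1}\,\frac{C_{(j+1)\alpha}-C_{j\alpha}}{\sin\alpha}.$$

Then $A_{j+1}=A_j\cos\alpha+B_j\sin\alpha$ and $B_j(0)=0$. Moreover, $B_j=rc^j(\dot C_{j\alpha}+O(\alpha))$, uniformly in $j$ and on the circle. By (6),

$$A_jA_j^*+B_jB_j^*\le r^2(1+O(\alpha))I<I$$

for large $N$. Proposition 1 applies to every step. ∎

Note that $c^N\to1$ as $N\to\infty$. The next proposition connects arbitrary sources to canonical ones. It is proved in Appendix A.

**Proposition 3.** *Let $y$ be a source.*

*(a) For $0<r<1$, one has $y\preceq y^{rA_y}$, with gain $-2n\ln r$.*

*(b) If $\Omega_y<I$, there are $A\in\mathcal A^\circ$ with $y^A\preceq y$ and with $A(0)^2$ arbitrarily close to $\Omega_y$.*

### 3.2 Characterization of GCM by data processing

**Theorem 1.** *Let $y,z$ be sources of a regular Gaussian target, with $\Omega_z<\Omega_y$. Then there is a chain from $y$ to $z$ whose intermediate sources have dimension $n$. Consequently $\phi(y)\le\phi(z)$ for every $\phi$ that satisfies* (DP).

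*If $n=1$, then for every such $\phi$ there is a nondecreasing function $g$ such that*

$$\phi(y)=g(\mathcal F_{y\to x})$$

*whenever $\mathcal F_{y\to x}$ lies outside a countable set.*

*Proof.* First observe the following.

$(*)$ If $A,A'\in\mathcal A^\circ$, $A(0)=A'(0)$ and $0<\lambda<1$, then there is a chain from $y^A$ to $y^{\lambda A'}$.

To see this, apply Proposition 2 to $A/r$ and $A'/r$, with $r$ close to 1 and with $N$ so large that $c^N>\lambda$. Then apply Proposition 1 once with $B=0$.

Since $\Omega_z<\Omega_y\le I$, Proposition 3 provides $A,A'\in\mathcal A^\circ$ with

$$y\preceq y^A,\qquad y^{A'}\preceq z,\qquad A'(0)^2<A(0)^2 .$$

Choose $\lambda<1$ so close to 1 that $A'/\lambda\in\mathcal A^\circ$ and that the constant matrices $P=\lambda A(0)$ and $P'=A'(0)/\lambda$ satisfy $P'^2<P^2<I$. By $(*)$, there are chains from $y^A$ to $y^P$ and from $y^{P'}$ to $y^{A'}$.

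It remains to link $y^P$ to $y^{P'}$. Write $x=u+v+e$, where $u,v,e$ are independent white noises with covariances $I-P^2$, $P^2-P'^2$ and $P'^2$. Then $y^P_{t-1}=u_t$ and $y^{P'}_{t-1}=u_t+v_t$ define a joint model. Its prediction error is $e_t$, so $y^P\preceq y^{P'}$. This completes the chain.

For $n=1$ and $F>0$, put $g(F)=\sup\{\phi(y):\mathcal F_{y\to x}<F\}$. Every $F>0$ is the GCM of a canonical source, so $g$ is finite and nondecreasing. If $\mathcal F_{y\to x}=F$, then $g(F)\le\phi(y)\le g(F+)$. The exceptional set consists of $0$ and the jumps of $g$. ∎

By (3), a chain from $y$ to $z$ can exist only if $\Omega_z\le\Omega_y$. Theorem 1 therefore identifies the order generated by screening, up to its boundary. For a scalar target, Granger's qualitative notion of noncausality thus determines Geweke's numerical measure up to a monotone change of scale.

### 3.3 On nonnegativity, the chain rule and frequency resolution

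**Theorem 2.** *Let $\phi$ be a function on the sources of a regular Gaussian target, with values in a normed space. If $\Omega_y=\Omega_z$, then*

$$\|\phi(y)-\phi(z)\|\le\pi\sqrt n\,K(\phi). \tag{7}$$

*For every target, the constant $\pi\sqrt n$ is the smallest possible.*

*Proof.* Take $K>K(\phi)$. Propositions 2 and 3(a) give

$$y\preceq y^{rA_y}\preceq\dots\preceq y^{rc^NA_z},\qquad z\preceq y^{rc^NA_z}.$$

All gains are small when $r$ is close to 1 and $N$ is large. In each step, one cGCM is zero and the other equals the gain. Summing (4) over the steps yields

$$\|\phi(y)-\phi(z)\|\le K\Big(\sqrt{-2n\ln r}+N\sqrt{-2n\ln c}+\sqrt{-2n\ln(rc^N)}\Big).$$

The middle term tends to $\pi\sqrt n$ as $N\to\infty$. Letting $r\to1$ and $K\downarrow K(\phi)$ proves (7).

For optimality, give random vectors the inner product $\frac1n\mathcal E(u^Tv)$. Let $\phi(y)$ be $\sqrt n$ times the angle between $\epsilon^y_t$ and $x_{t+1}$. In a joint model,

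$$\mathcal E\big(\epsilon^y_t(\epsilon^{yz}_t)^T\big)=\Omega_y^{-1/2}\Omega_{yz}^{1/2}.$$

This matrix has positive eigenvalues, whose product is $\exp(-\mathcal F_{z\to x|y}/2)$. By the arithmetic–geometric mean inequality, the angle $\beta$ between $\epsilon^y_t$ and $\epsilon^{yz}_t$ is acute and satisfies

$$e^{-\beta^2/2}\ge\cos\beta\ge\exp\big(-\mathcal F_{z\to x|y}/(2n)\big).$$

Thus $\sqrt n\,\beta\le\sqrt{\mathcal F_{z\to x|y}}$. The same holds with $y$ and $z$ exchanged, so the triangle inequality for angles gives $K(\phi)\le1$.

For $0<a<1/2$, the canonical sources with $A_\pm(L)=(a\pm(1-2a)L)I$ both have error covariance $a^2I$. Their values of $\phi$ are $\sqrt n\arccos(\pm(1-2a))$. The difference tends to $\pi\sqrt n$ as $a\to0$. ∎

**Corollary.** *Consider a frequency-domain family on the regular Gaussian models that satisfies* (C).

*(a) If it satisfies* (M) *and* (N), *there is a function $\Phi$ such that*

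$$\mathrm f_{y\to x}(\theta)=\Phi(\Omega_y,\theta),\qquad \mathrm f_{y\to x|z}(\theta)=\Phi(\Omega_{yz},\theta)-\Phi(\Omega_z,\theta).$$

*For a scalar target, any two sources with the same GCM then have the same fGCM.*

*(b) Suppose that it satisfies* (M), *and that two sources with the same error covariance have fGCM functions at $\|\cdot\|_1$-distance $R>0$. For every $0<\gamma<R/(2\pi\sqrt n)$, there are joint models with arbitrarily small cGCM in which*

$$\big\|\min(\mathrm f_{y\to x|z},0)\big\|_1>\gamma\sqrt{\mathcal F_{y\to x|z}}. \tag{8}$$

*(c) Suppose that it satisfies* (N), *and that $\mathrm f_{y\to x|z}=0$ whenever $\mathcal F_{y\to x|z}=0$. Then $\Omega_z<\Omega_y$ implies $\mathrm f_{y\to x}\le \mathrm f_{z\to x}$ at almost every frequency.*

*Proof.* Put $\phi(y)=\mathrm f_{y\to x}$. By (C),

$$\phi(y)-\phi(z)=\mathrm f_{y\to x|z}-\mathrm f_{z\to x|y}. \tag{9}$$

Under (M),

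$$\|\mathrm f_{y\to x|z}\|_1=\mathcal F_{y\to x|z}+2\|\min(\mathrm f_{y\to x|z},0)\|_1 .$$

In case (a), these identities give $K(\phi)=0$, and Theorem 2 applies. If (b) failed, they would give $K(\phi)\le2\gamma$, so that $R\le2\pi\sqrt n\,\gamma$, a contradiction. In case (c), (9) gives $\phi(y)\le\phi(z)$ almost everywhere when $y\preceq z$. This is applied along the chain of Theorem 1. ∎

**Remark.** In every joint model used to prove (7), the best predictor of the whitened target is the latest value of a canonical source. The VAR block $G_{xx}$ is then the identity, and it is stably invertible before whitening. The same is true for each pair $(x;y^A)$. Parts (a) and (b) therefore also hold for families defined only where the target blocks are stably invertible, including (2). For scalar targets and sources, the chains involve only networks of three scalar series.

### 3.4 A measure with the smallest order of negative values

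The exponent in (8) cannot be improved. For a scalar target, let $d^y_t$ be the prediction of $x_t$ from the past of $(x;y)$ minus its prediction from the past of $x$. Define

$$\mathrm f^{\rm Rev}_{y\to x}(\theta)=\mathcal F_{y\to x}\,\frac{S_{d^y}(\theta)}{\operatorname{var}d^y_t},\qquad \mathrm f^{\rm Rev}_{y\to x|z}=\mathrm f^{\rm Rev}_{yz\to x}-\mathrm f^{\rm Rev}_{z\to x}. \tag{10}$$

Here "Rev" refers to the revision of the forecast, and the first function is zero if $d^y=0$.

**Proposition 4.** *The family* (10) *satisfies* (M) *and* (C) *on all regular models with a scalar target. Its fGCM is nonnegative and is not determined by the GCM. Moreover,*

$$\big\|\min(\mathrm f^{\rm Rev}_{y\to x|z},0)\big\|_1\le\sqrt{\min(1,\mathcal F_{z\to x})\,\mathcal F_{y\to x|z}} .$$

*Proof.* Properties (M) and (C) and the sign of the fGCM follow from the definition. Put $F=\mathcal F_{z\to x}$ and $\Delta=\mathcal F_{y\to x|z}$. The bound is trivial if $F=0$.

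Otherwise, normalize $d^z$ and $d^{yz}$ to processes $u$ and $v$ of unit variance. Since $d^z_t$ is an orthogonal projection of $d^{yz}_t$, the angle $\beta$ between $u_t$ and $v_t$ satisfies

$$\sin^2\beta=1-\frac{1-e^{-F}}{1-e^{-F-\Delta}}\le\frac{\Delta}{e^F-1}.$$

The identity $S_v-S_u=\operatorname{Re}S_{v-u,\,v+u}$ and the Cauchy–Schwarz inequality give $\|S_v-S_u\|_1\le2\sin\beta$. This difference has mean zero, so its negative part has norm at most $\sin\beta$. Now

$$\mathrm f^{\rm Rev}_{y\to x|z}=\Delta S_v+F(S_v-S_u),$$

and the bound follows from $F^2/(e^F-1)\le\min(1,F)$.

Finally, take $a,b>0$ with $a+b<1$. The canonical sources with $A(L)=a\pm bL$ have the same GCM. Their revisions have the different spectra $1-a^2\mp2ab\cos\theta$. ∎

## 4 Rigidity of transfer entropy

### 4.1 General stationary sources

In this section the target is any fixed stationary process with values in a standard Borel space. The time index of sources is shifted, so that $y_t$ is the latest value available for predicting $x_t$. Write

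$$\mathcal T(y)=I(x_0;y_{\le0}\mid x_{<0}),\qquad \mathcal T(y|z)=I(x_0;y_{\le0}\mid x_{<0},z_{\le0}).$$

A *source* is now any standard Borel valued process that is jointly stationary with $x$ and has $\mathcal T(y)<\infty$. It is again identified with the joint law. A *joint model* is any stationary coupling with a common target. The relation $\preceq$, the property (DP) and the constant $K(\phi)$ are defined as before, with $2\mathcal T$ in place of $\mathcal F$.

Let $\rho(y,z)$ be the infimum of $\mathcal T(y|z)+\mathcal T(z|y)$ over joint models. A function $\phi$ is *continuous* if $\rho(y^i,y)\to0$ implies $\phi(y^i)\to\phi(y)$. In particular, it takes equal values when $\rho=0$. Any $\phi$ with $K(\phi)<\infty$ is continuous.

A real function $\phi$ is a *component of TE* if both $\phi$ and $\mathcal T-\phi$ satisfy (DP). By the argument in (9), every part of a nonnegative decomposition of TE that obeys the chain rule is a component. The contribution of a frequency band is one example. Comparing $y$ and $z$ with $(y;z)$ shows that a component satisfies

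$$|\phi(y)-\phi(z)|\le\rho(y,z). \tag{11}$$

The *forecast* of a source is the random probability measure $p^y=\mathbb P(x_0\in\cdot\mid x_{<0},y_{\le0})$. The source is called *forgetful* if, up to null sets,

$$\bigcap_{k\ge1}\sigma(x_{\le0},y_{\le-k})=\sigma(x_{\le0}). \tag{12}$$

This is the tail condition familiar from the stability theory of nonlinear filters [21]. It holds, for instance, when $(x;y)$ is a finite-state Markov chain with positive transition probabilities.

The *resampled source* $y^\circ$ is defined as follows. Given $x$, the variables $y^\circ_t$ are independent, and $y^\circ_t$ is a sample of the whole history $(y_t,y_{t-1},\dots)$ from its conditional law given $x_{\le t}$. Thus $y^\circ$ has no temporal dependence other than that inherited from the target.

**Theorem 3.** *For two forgetful sources $y,z$ of the same stationary target, the following are equivalent.*

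*(a) The pairs $(x_{<0},p^y)$ and $(x_{<0},p^z)$ have the same law.*

*(b) $\phi(y)=\phi(z)$ for every continuous real $\phi$ that satisfies* (DP).

*(c) $\phi(y)=\phi(z)$ for every real $\phi$ with $K(\phi)=0$.*

*(d) $\phi(y)=\phi(z)$ for every component of TE.*

*Moreover, every function in these three classes satisfies $\phi(y)=\phi(y^\circ)$ for each forgetful source $y$.*

The proof occupies the next three subsections. It uses the chain rule, the Fano and Pinsker inequalities, and the convergence of $I(U;\mathcal G_k|V)$ to $I(U;\bigvee_k\mathcal G_k|V)$ for increasing $\sigma$-fields $\mathcal G_k$ [20].

A variable is said to be *drawn from* $U$ if it is a function of $U$ and of fresh independent randomness. Such a variable adds no information once $U$ is known.

### 4.2 Resampling by small independent perturbations

The following construction replaces the rotation in Proposition 1. Let $C$ be a random element, and let $a,b\in\{1,\dots,q\}^k$ be conditionally independent and identically distributed given $C$. For $\sigma>0$ and an integer $N\ge1$, put

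$$\delta=\frac{kq\,e^{kq/\sigma}}N,\qquad g(u)=\frac{e^{-|u|_1/\sigma}}{(2\sigma)^k},\qquad \kappa(u)=\frac{e^{-|u|_1/\delta}}{(2\delta)^k},\qquad g_j=g*\kappa^{*j},$$

where $u\in\mathbb R^k$. For $0\le j\le N$, let $W^j$ be drawn from $(a,b)$ with density

$$h_j(u)=\Big(1-\frac jN\Big)g_j(u-a)+\frac jN\,g_j(u-b).$$

So $W^0$ is a noisy copy of $a$, and $W^N$ is a noisy copy of $b$.

**Proposition 5.** *For $j<N$, a pair $(W,B)$ can be drawn from $(a,b)$ with the following properties. Given $(a,b)$, the vectors $W$ and $W+B$ have densities $h_j$ and $h_{j+1}$. The vector $B$ is independent of $(C,W)$.*

*Proof.* Let $\bar g(u)=\int_0^1g_j(u-a-s(b-a))\,ds$. Give $(W,B)$ the conditional density

$$h_j(u)\kappa(v)-\frac1N\,\bar g(u)\,(b-a)^T\nabla\kappa(v). \tag{13}$$

The inequality $g(u+w)\le e^{|w|_1/\sigma}g(u)$ is preserved by convolution, so $\bar g\le e^{kq/\sigma}h_j$. Also $|(b-a)^T\nabla\kappa|\le kq\,\kappa/\delta$ almost everywhere. The choice of $\delta$ therefore makes (13) nonnegative. Since $\nabla\kappa$ integrates to zero, the first marginal is $h_j$.

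Next, $(b-a)^T\nabla\bar g(u)=g_j(u-a)-g_j(u-b)$. Moving the derivative from $\kappa$ to $\bar g$ in the convolution shows that $W+B$ has density

$$h_j*\kappa-\frac1N\big(g_{j+1}(\cdot-a)-g_{j+1}(\cdot-b)\big)=h_{j+1}.$$

Finally, $\bar g$ is symmetric in $a$ and $b$, so the second term of (13) is antisymmetric. It vanishes when averaged over $(a,b)$ given $C$. What remains is a product density with second factor $\kappa$. ∎

### 4.3 Resampling within blocks

Let $y$ take values in $\{1,\dots,q\}$. Cut the time axis into blocks of length $m$, with a uniformly distributed offset independent of $(x;y)$. Number the times of a given block $1,\dots,m$, and put $C_t=(x_{\le t},y_{\le0})$.

A *block source* is obtained by drawing $(W_1,\dots,W_m)$ from $(x_{\le m},y_{\le m})$. The same rule is used in each block, with fresh randomness. At position $t$ the source outputs $(t,y_{\le0},W_t)$. The random offset makes it jointly stationary with $x$.

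The variables $W$ of earlier blocks are drawn from $C_0$, so they add no information. The TE of a block source is therefore

$$\frac1m\sum_{t=1}^m\Big[I(x_t;y_{\le0}\mid x_{<t})+I(x_t;W_1,\dots,W_t\mid C_{t-1})\Big]. \tag{14}$$

Coupling two rules gives a joint model, whose total TE is given by the same formula.

For $1\le t\le m$, draw $\xi^t$ from $C_t$ according to the conditional law of $(y_1,\dots,y_t)$, with fresh randomness for each $t$. Let $y^{[m]}$ be the block source with $W_t=\xi^t$.

**Proposition 6.** *Suppose that $\phi$ is continuous and satisfies* (DP), *or that $K(\phi)=0$. Then $\phi(y^{[m]})=\phi(y)$ for every finite-valued source $y$ and every $m$. In particular, $\mathcal T(y^{[m]})=\mathcal T(y)$.*

*Proof.* Put $\xi^{m+1}=(y_1,\dots,y_m)$. For $1\le k\le m+1$, let $V^k$ be the block source in which $W_t$ is the $t$-th coordinate of $\xi^k$ for $t<k$, and $W_t=\xi^t$ for $t\ge k$. Then $\rho(y,V^{m+1})=0$ and $V^1=y^{[m]}$. It suffices to show that $\phi(V^{k+1})=\phi(V^k)$ for $1\le k\le m$.

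Let $a$ consist of the first $k$ coordinates of $\xi^{k+1}$, and let $b=\xi^k$. They are conditionally independent and identically distributed given $C_k$. For $W\in\mathbb R^k$ drawn from $(a,b)$, denote by $[W]$ the block source based on

$$(W_1,\dots,W_k,\xi^{k+1},\dots,\xi^m).$$

Then $[a]=V^{k+1}$ and $\rho([b],V^k)=0$.

Since $b$ is drawn from $C_k$, the vector $W$ is drawn from $(C_k,\xi^{k+1})$. Hence the terms of (14) with $t>k$ do not depend on the choice of $W$. Up to a fixed finite constant, the TE of $[W]$ equals

$$J(W)=\frac1m\sum_{t=1}^kI(x_t;W_1,\dots,W_t\mid C_{t-1}).$$

This quantity depends only on the law of $(C_k,W)$. The same statements hold for a coupled pair of vectors, revealed coordinate by coordinate.

*Screening.* Apply Proposition 5 with $C=C_k$. As $B$ is independent of $(C_k,W)$, the pair $(W,W+B)$ has the same value of $J$ as $W$. Therefore

$$[W^N]\preceq[W^{N-1}]\preceq\dots\preceq[W^0]. \tag{15}$$

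*Size of the steps.* The pair $(C_k,W^j)$ has the law of $(C_k,a+Z_j)$, where $Z_j$ is independent noise with density $g_j$. Take $N$ so large that $r=\delta^2/\sigma^2<1$. The characteristic functions of Laplace laws satisfy the self-decomposability identity [22]

$$\frac1{1+\sigma^2s^2}=\frac{1-r}{(1+\sigma^2s^2)(1+\delta^2s^2)}+\frac r{1+\delta^2s^2}.$$

Applied to each coordinate, it shows that $g_j$ is a mixture of $g_{j+1}$, with weight $(1-r)^k\ge1-kr$, and another probability density. Revealing which term of the mixture was used cannot decrease $J$. For any independent noise $Z$, one has $J(a+Z)\le k\ln q$. Consequently, for fixed $\sigma$,

$$0\le J(W^j)-J(W^{j+1})\le k^2r\ln q=O(N^{-2}). \tag{16}$$

*End points.* The vectors $W^0$ and $W^N$ equal $a$ and $b$ plus independent noise. The noise has variance at most $2\sigma^2+2N\delta^2$ in each coordinate, and $N\delta^2\to0$ as $N\to\infty$. Let $\sigma\to0$, with $N=N(\sigma)$ sufficiently large. Rounding then recovers each coordinate with probability tending to one. Fano's inequality gives

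$$\rho([a],[W^0])\to0,\qquad\rho([b],[W^N])\to0. \tag{17}$$

If $\phi$ is continuous and satisfies (DP), then (15) and (17) give $\phi([b])\le\phi([a])$. Exchanging $a$ and $b$ in Proposition 5 gives the reverse inequality.

If $K(\phi)=0$, then (16) shows that each step of (15) changes $\phi$ by $o(1/N)$, uniformly in $j$, for fixed $\sigma$. The total change tends to zero as $N\to\infty$. Equation (17) again yields $\phi([a])=\phi([b])$. ∎

### 4.4 Proof of Theorem 3

The pair $(x_{\le0},y^\circ_0)$ has the law of $(x_{\le0},y_{\le0})$, and $y^\circ_{<0}$ is drawn from $x_{<0}$. Thus $\mathcal T(y^\circ)=\mathcal T(y)$. The forecast $p^\circ_t$ of $y^\circ$ at time $t$ is the forecast function of $y$ evaluated at $(x_{<t},y^\circ_t)$.

Let $y$ be forgetful. Proposition 7 in Appendix B provides finite-valued sources $y^\ell$ and block lengths $m_\ell$ such that

$$\rho(y^\ell,y)\to0,\qquad\rho\big((y^\ell)^{[m_\ell]},y^\circ\big)\to0 .$$

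For $\phi$ as in (b) or (c), Proposition 6 and continuity give $\phi(y)=\phi(y^\circ)$. By (11), components belong to both classes. This proves the last assertion, and it shows that each of (b) and (c) implies (d).

*(a) implies (b) and (c).* The process $p^\circ$ is itself a source. It is computed causally from $(x;y^\circ)$ and retains the whole forecast, so $\rho(p^\circ,y^\circ)=0$. Given $x$, its values are independent, with laws determined by the law of $(x_{\le0},p^y)$.

The conditional law of $x_0$ given $(x_{<0},p^y)$ is $p^y$. Hence the law of $(x;p^\circ)$ is determined by that of $(x_{<0},p^y)$. Under (a), the sources $y$ and $z$ lead to the same $p^\circ$, and $\phi(y)=\phi(p^\circ)=\phi(z)$.

*(d) implies (a).* For bounded measurable functions $u,\psi$ and a real number $\gamma$, define for any source $v$

$$\Gamma(v)=\mathcal E\Big[u(x_{<0})\cos\Big(\gamma+\int\psi\,dp^v\Big)\Big].$$

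Suppose that $v\preceq w$. In the corresponding joint model, $\mathcal E(p^w\mid x_{<0},v_{\le0})=p^v$. The expected Kullback–Leibler divergence of $p^w$ from $p^v$ is $\mathcal T(w)-\mathcal T(v)$. The linear term in Taylor's formula has mean zero, and Pinsker's inequality gives

$$|\Gamma(w)-\Gamma(v)|\le\frac{\|u\|_\infty}2\,\mathcal E\Big(\int\psi\,d(p^w-p^v)\Big)^2\le M\big(\mathcal T(w)-\mathcal T(v)\big),$$

where $M=1+\|u\|_\infty\|\psi\|_\infty^2$.

So $(\mathcal T+\Gamma/M)/2$ is a component, as is $\mathcal T$. Under (d), it follows that $\Gamma(y)=\Gamma(z)$ for all $u,\psi,\gamma$. Take $\gamma\in\{0,-\pi/2\}$ and let $\psi$ range over simple functions. This identifies the joint characteristic function of any finite set of forecast probabilities, conditionally on $x_{<0}$, and proves (a). ∎

**Remark.** Condition (12) cannot simply be dropped. Let $x$ be independent fair bits, and let a source either reveal or erase $x_t$. Erasures decided by independent fair coins, and erasures all decided by one fair coin, give the same law in (a).

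Let $\tau(v)$ be the almost sure time average of $\ln(2p^v_t(x_t))$, so that $\mathcal E\tau(v)=\mathcal T(v)$. If $v\preceq w$, then $\tau(v)\le\tau(w)$ almost surely, because the running product of $p^v_t(x_t)/p^w_t(x_t)$ is a nonnegative supermartingale. Hence $\mathcal E\min(\tau,\frac12\ln2)$ is a component. Its values on the two sources are $\frac12\ln2$ and $\frac14\ln2$.

## 5 Examples

### 5.1 A signal in independent noise

Let $x=\psi(L)y+w$ be scalar, where $y$ and $w$ are independent regular processes and $\psi$ is a stable rational filter with $\psi(0)=0$. Geweke's fGCM and the ME-based fGCM both equal $\ln(S_x/S_w)$.

Take $y$ to be standard white noise, and choose

$$S_w=|a\pm be^{i\theta}|^2,\qquad|\psi|^2=1-S_w,\qquad 0<b<a,\quad a+b<1 .$$

For both signs the target is white and the GCM is $-2\ln a$. One spectrum peaks at $\theta=\pi$ and the other at $\theta=0$. By part (a) of the Corollary, no family with (M), (N) and (C) reproduces the classical formula even in this case.

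### 5.2 An indirect source that appears stronger than its mediator

For a scalar white target, the denominator of Geweke's fGCM is the PSD of the projection of $x$ onto the process $\epsilon^y$. His measure is therefore $-\ln|A_y(e^{i\theta})|^2$.

In Proposition 1, take $A=2/3$, $B(L)=2L/3$ and $\cos\alpha=4/5$, so that $A'(L)=(8+6L)/15$. The source $y=y^A$ is screened off by $z=y^{A'}$. Nevertheless,

$$\mathrm f^{\rm Geweke}_{y\to x}(0)=2\ln\tfrac32\approx0.81,\qquad \mathrm f^{\rm Geweke}_{z\to x}(0)=\mathrm f^{\rm Geweke}_{yz\to x}(0)=2\ln\tfrac{15}{14}\approx0.14 .$$

Thus Geweke's family violates (C). In a decomposition of the type used in [13], the unique part of $z$ and the synergistic part have a negative sum near zero frequency.

### 5.3 Negative values of the ME-based fGCM

Let $x_t=\delta y_{t-1}+e_t$, where $(e;y)$ is white with unit variances and correlation $1/2$. Then $x\|y=e$, and

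$$\mathrm f^{\rm Ent}_{y\to x}(\theta)=\ln(1+\delta^2+\delta\cos\theta).$$

As $\delta\to0$, its mean is $\frac34\delta^2+O(\delta^4)$, while its negative part has norm $|\delta|/\pi+O(\delta^2)$. The square-root order thus appears in a first-order VAR model.

The simulations in [12] used the same innovation correlation and showed negative values at high frequencies. In this example they lie at high frequencies for $\delta>0$ and at low frequencies for $\delta<0$.

## 6 Discussion

The Corollary shows that the negative values of the ME formulation (2) cannot be removed by choosing a better residual. Any log-ratio formula with one residual for each set of sources obeys (C). If it has the correct mean and distinguishes two sources with the same error covariance, it must take negative values. For some weak connections its positive and negative parts are both much larger than their difference, which is the cGCM. The integral over a band can then be much larger than the total, and it should not be read as a share of the total.

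One requirement has to be given up. Geweke's family gives up the chain rule. The families (2) and (10) give up nonnegativity of the conditional measure, and the constant spectrum gives up resolution. The separate and joint ME measures of [12] do not have the standard cGCM as their mean in general, so they are not subject to (M).

The results have several limitations. They concern population quantities and do not compare the power of statistical tests. The requirements are imposed on a whole class of models. In Section 3 this class contains state-space models of all orders, including nearly singular ones, and in Section 4 it contains all stationary sources with finite TE. A measure restricted to one model, or to a narrow parametric class, may escape the conclusions.

The target is also held fixed. A decomposition may therefore still depend on the spectrum of the target. In the nonlinear case it may depend on the states of the target in which forecasts are improved, and Theorem 3 describes exactly this remaining freedom for forgetful sources. The corresponding classification without (12) is left open.

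## 7 Conclusions

For regular Gaussian models with a scalar target, the requirement that an indirect source be no stronger than its mediator determines GCM up to a monotone transformation, apart from countably many levels. A nonnegative decomposition of GCM that obeys the chain rule depends on the source only through the prediction error covariance. For forgetful stationary sources, the same rigidity holds for TE, with the law of the one-step forecast and the past of the target in place of that covariance. In the Gaussian setting, a frequency-resolved decomposition with the chain rule must have negative parts at least of square-root order in the cGCM, and this order is attained for scalar targets.

## Appendix A: Approximation by canonical sources

*Proof of Proposition 3.* Let $\nu$ be an $n$-dimensional standard white noise independent of $(x;y)$.

(a) Put $\epsilon'=r\epsilon^y+\sqrt{1-r^2}\,\nu$. It is standard white noise with $S_{x\epsilon'}=rA_y$, so (5) defines a copy of $y^{rA_y}$. The joint process is regular because $\nu$ enters with an invertible coefficient. The prediction error $r\Omega_y^{1/2}\epsilon'_t$ of this canonical source is also orthogonal to the past of $y$. This proves the screening relation, and (3) gives the gain.

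(b) Let $d_t$ be the prediction of $x_t$ from the past of $(x;y)$. Its covariance is $I-\Omega_y>0$. Since $x$ is white, $d_t$ is orthogonal to the past of $x$. For $\sigma>0$, put

$$v_{t-1}=d_t+\sigma\nu_t .$$

The process $(x;v)$ is regular. Let $\mathcal H_t$ be the closed span of the coordinates of $x_s,v_s$ for $s<t$. Let $d'_t$ and $\hat\nu_t$ be the projections of $x_t$ and $\nu_t$ onto $\mathcal H_t$. Because $x_t-d_t\perp\mathcal H_t$,

$$d'_t=v_{t-1}-\sigma\hat\nu_t=d_t+\sigma(\nu_t-\hat\nu_t). \tag{18}$$

The process $\hat\nu$ is white, since $\hat\nu_t\in\mathcal H_t$ and $\hat\nu_t\perp\mathcal H_{t-1}$. Its covariance is strictly less than $I$. Otherwise $c^T\nu_t\in\mathcal H_t$ for some vector $c\ne0$, and then $c^Td_t\in\mathcal H_t$. By regularity, $c^Td_t$ would be a square-summable linear combination of the past of $(x;v)$. It is independent of $\nu$, so the coefficients of $v$ would vanish. It would then both lie in the past of $x$ and be orthogonal to it, contradicting $\operatorname{var}d_t>0$.

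It follows that $S_{\hat\nu\nu}S_{\hat\nu\nu}^*\le\operatorname{var}\hat\nu_t<I$. By (18), $S_{d'\nu}=\sigma(I-S_{\hat\nu\nu})$ is invertible at every frequency. All filters involved are rational and stable, and $\nu$ is independent of $(x;y)$. Hence $(x;y;d')$ is regular.

Set $y'_{t-1}=d'_t=x_t-\Omega_v^{1/2}\epsilon^v_t$. Regularity of $(x;y')$ shows that $A_v\in\mathcal A^\circ$, and $y'$ is the canonical source $y^{A_v}$. The error $x_t-d_t$ is orthogonal to the past of $(x;y)$ and to $\nu$. It is therefore orthogonal to the past of $y'$, so $y^{A_v}\preceq y$. Finally, (18) gives $A_v(0)^2=\Omega_v\to\Omega_y$ as $\sigma\to0$. ∎

## Appendix B: Removal of the blocks

**Proposition 7.** *For every forgetful source $y$, there are finite-valued sources $y^\ell$ and integers $m_\ell$ such that $\rho(y^\ell,y)\to0$ and $\rho((y^\ell)^{[m_\ell]},y^\circ)\to0$.*

*Proof.* First, a finite-valued process $D$ that is jointly stationary with $(x;v)$ satisfies

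$$\mathcal T(D|v)\le H(D_0), \tag{19}$$

where $H$ is the Shannon entropy. Indeed, the chain rule gives

$$\sum_{t=1}^N I(x_t;D_1,\dots,D_t\mid x_{<t},v_{\le t})\le\sum_{t=1}^N I(x_t,v_{t+1};D_1,\dots,D_N\mid x_{<t},v_{\le t})\le NH(D_0),$$

and the terms of the first sum increase to $\mathcal T(D|v)$.

Choose increasing finite partitions that generate the Borel sets of the source alphabet. Let $y^\ell$ be $y$ quantized by the $\ell$-th partition. Put $U_t=(y^\ell_{t-\ell+1},\dots,y^\ell_t)$ and

$$\varepsilon_\ell=\mathcal T(y)-I(x_0;U_0\mid x_{<0}).$$

Then $\varepsilon_\ell\to0$ and $\rho(y^\ell,y)\le\varepsilon_\ell$.

Fix $\ell$ and let $v=(y^\ell)^{[m]}$. A joint model of $v$ and $y^\circ$ is constructed as follows. At block position $t\ge\ell$, let $s_t$ consist of the last $\ell$ entries of $\xi^t$. At earlier positions let it be a fixed word. Given $x$, $y^\ell$ and the offset, the $s_t$ are independent. For $t\ge\ell$, their laws are $\mathbb P(U_t\in\cdot\mid x_{\le t},y^\ell_{\le0})$.

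Using a maximal coupling with $s_t$, independently at each time, generate $s^\circ_t$ with conditional law $\mathbb P(U_t\in\cdot\mid x_{\le t})$. Then draw $y^\circ_t$ from $(x_{\le t},s^\circ_t)$, according to the conditional law of $y_{\le t}$ given $x_{\le t}$ and $U_t=s^\circ_t$. The construction is stationary, and $(x;y^\circ)$ has the required law.

Condition (12) passes to $y^\ell$. By the reverse martingale theorem, the expected total variation distance between the conditional laws of $s_t$ and $s_t^\circ$ tends to zero as the block position grows. Averaging over the offset shows that the probability of $s_t\ne s^\circ_t$ at a fixed time tends to zero as $m\to\infty$.

Let $D_t=s^\circ_t$ when $s_t\ne s^\circ_t$, and let $D_t$ be a blank symbol otherwise. Its alphabet does not depend on $m$, so $H(D_0)\to0$. Since $s^\circ_t$ is a function of $(v_t,D_t)$, inequality (19) gives $\mathcal T(s^\circ|v)\to0$.

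The variables $y^\circ_{<0}$ are drawn from $(x_{<0},s^\circ_{<0})$, and $y^\circ_0$ is drawn from $(x_{\le0},s^\circ_0)$. Hence

$$\mathcal T(y^\circ\mid v,s^\circ)\le I(x_0,v_{\le0},s^\circ_{<0};\,y^\circ_0\mid x_{<0},s^\circ_0)=I(x_0;y^\circ_0\mid x_{<0},s^\circ_0)=\varepsilon_\ell .$$

It follows that $\mathcal T(y^\circ|v)\le\varepsilon_\ell+o(1)$ as $m\to\infty$. By Proposition 6, $\mathcal T(v)=\mathcal T(y^\ell)\le\mathcal T(y^\circ)$, so $\mathcal T(v|y^\circ)\le\mathcal T(y^\circ|v)$. One can therefore choose $m_\ell$ with

$$\rho\big((y^\ell)^{[m_\ell]},y^\circ\big)\le2\varepsilon_\ell+1/\ell ,$$

which completes the proof. ∎
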